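# Moments of the Chromatic Number and the Search Index for General Single-Server Systems in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be the largest number of customers present during a busy period of a single-server system, which is the chromatic number of the associated random interval graph. Let $I$ be the index of the waiting station taken by an arriving customer when customers and server search the stations in the same order. Eschenfeldt, Gross and Pippenger found complete heavy-traffic expansions for the moments of $K$ and $I$ in the system $M/M/1$. We treat the system $GI/GI/1$. If the interarrival and service times have finite variances, not both zero, we find the leading term of every integer moment of $K$ and $I$ that is finite. If they have finite moments of all orders, and one of them satisfies a smoothness condition, we obtain complete asymptotic expansions in terms of shifted Lambert series.

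**Keywords:** Queueing theory, interval graphs, random walks, Lambert series, asymptotic expansions.

**Subject Classification:** 60K25, 60G50, 90B22

## 1. Introduction

The aim of this paper is to remove the assumption of exponential distributions from the heavy-traffic analysis of two random variables, one arising from random interval graphs and the other from a search algorithm. The system is $GI/GI/1$. We fix independent positive random variables $U$ and $V$ with mean $1$. The interarrival times are copies of $U/\lambda$, where $0<\lambda<1$, and the service times are copies of $V$, all independent. We write
$$\varepsilon=1-\lambda,\qquad v=\frac{\mathrm{Var}[U]+\mathrm{Var}[V]}{2},$$
and study the limit $\varepsilon\to0$. Service is not interrupted, the order of service makes no use of the service times, and a departure is processed before a simultaneous arrival.

Pippenger [P] associated an interval graph with a busy period. Its vertices are the customers, and two of them are adjacent if they are ever present together. The chromatic number $K$ of this graph is the largest number of customers present at once.

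Eschenfeldt, Gross and Pippenger [E1] (see also [E2]) studied $K$ along with the following search algorithm. There are waiting stations numbered $1,2,\ldots$. A customer who must wait takes the lowest vacant station, and the server always takes the customer at the lowest occupied one. Let $I$ be the index of the station taken by an arriving customer in equilibrium, with $I=0$ if there is no wait. For the system $M/M/1$ they derived
$$\Pr[K>k]=\frac{(1-\lambda)\lambda^k}{1-\lambda^{k+1}},\qquad \Pr[I>k]=\lambda\Pr[K>k].\tag{1.1}$$
From these formulas they obtained complete asymptotic expansions for the moments. The leading term is $\log(1/\varepsilon)$ for the mean, and $m!\,\zeta(m)/\varepsilon^{m-1}$ for the $m$-th moment when $m\ge2$. Their derivation of (1.1) uses the gambler's ruin formula and reversibility, neither of which is available for general distributions.

Cohen [C] found the distribution of $K$ for $M/G/1$ and $GI/M/1$. For $GI/GI/1$, Iglehart [I] and Glynn and Whitt [G] proved extreme-value limit theorems, and Knessl and Tier [K] studied the mean time to reach a long queue by singular perturbation. Higher-order heavy-traffic expansions are known for the stationary first-come-first-served waiting time, which is the all-time maximum of a random walk; see Siegmund [S], Blanchet and Glynn [B1], and Blanchet and Lam [B3]. We know of no previous extension of the moment expansions of [E1] to general distributions.

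Our first result gives the leading terms. Let $Y$ be the idle period that follows a busy period, and let $\kappa$ be the value of $\mathrm{Ex}[Y]$ at $\lambda=1$. For Poisson arrivals $\kappa=1$. In general, Spitzer's formula (see Feller [F1, Section XVIII.5]) gives
$$\kappa=\sqrt v\,\exp\sum_{n\ge1}\frac{p_n-1/2}{n},$$
where $p_n$ is the probability that a sum of $n$ independent copies of $V-U$ is positive.

*Theorem 1:* Suppose that $0<v<\infty$. Then
$$\mathrm{Ex}[K]\sim\kappa\log\frac1\varepsilon,\qquad \mathrm{Ex}[I]\sim v\log\frac1\varepsilon,\tag{1.2}$$
and for each integer $m\ge2$,
$$\mathrm{Ex}[K^m]\sim\kappa\,m!\,\zeta(m)\left(\frac v\varepsilon\right)^{m-1}\quad\text{if }\mathrm{Ex}[V^m]<\infty,\tag{1.3}$$
$$\mathrm{Ex}[I^m]\sim v\,m!\,\zeta(m)\left(\frac v\varepsilon\right)^{m-1}\quad\text{if }\mathrm{Ex}[V^{m+1}]<\infty.\tag{1.4}$$
If the condition on $V$ in (1.3) or (1.4) fails, the corresponding moment is infinite for every $\lambda$.

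Lattice distributions are allowed here. The leading terms for $I$ depend on the two distributions only through the sum of their variances.

Our second result gives complete expansions. Call a positive random variable *smooth* if its logarithm has an infinitely differentiable density, all of whose derivatives are integrable. Exponential, gamma, phase-type, Weibull and lognormal variables are smooth.

*Theorem 2:* Suppose that $U$ and $V$ have finite moments of all orders, and that at least one of them is smooth. Then $\mathrm{Ex}[Y]$ has an asymptotic power series in $\varepsilon$. There are also functions $\theta$, $h$ and $s\ge-1$ of $\varepsilon$ having such series, with $\theta\sim h\sim\varepsilon/v$, for which the following holds. Put
$$\alpha_K=\theta\,\mathrm{Ex}[Y],\qquad \alpha_I=\frac{\theta\,(1-\lambda)}{\lambda\,(e^h-1)},\tag{1.5}$$
and let $Q$ be either $K$ or $I$. For every $q$, uniformly in $k\ge2$ and small $\varepsilon$,
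$$\Pr[Q>k]=\frac{\alpha_Q}{e^{h(k+s)}-1}+O(k^{-q}).\tag{1.6}$$
For every integer $m\ge1$,
$$\mathrm{Ex}[Q^m]=\frac{\alpha_Q}{h}\left(d_0\log\frac1h+\sum_{1\le l\le m-1}\frac{d_l\,l!\,\zeta(l+1)}{h^l}\right)+P_{Q,m}(\varepsilon),\tag{1.7}$$
where $d_l=\binom ml\left((1-s)^{m-l}-(-s)^{m-l}\right)$ and $P_{Q,m}$ has an asymptotic power series. In particular, $\mathrm{Ex}[Q^m]$ has a complete asymptotic expansion in the functions $\varepsilon^j$ ($j\ge1-m$) and $\varepsilon^j\log(1/\varepsilon)$ ($j\ge0$).

No exponential moment is assumed. The theorem covers every $M/G/1$ system in which all moments of $K$ are finite. In Section 4 we show that the smoothness hypothesis cannot simply be omitted.

The series for $\theta$ is the non-zero formal solution of $\mathrm{Ex}[e^{\theta(V-U/\lambda)}]=1$, and $e^{-h}=\mathrm{Ex}[e^{-\theta U/\lambda}]$. The coefficients of the other series are obtained as convergent sums and limits, and in general we have no closed forms for them. If $Y_*$ and $K_*$ denote $Y$ and $K$ at $\lambda=1$, then $s$ tends to
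$$s_0=\frac{\mathrm{Ex}[Y_*^2]}{\kappa}+\frac{\mathrm{Ex}[(V-U)^3]}{6v}-1.\tag{1.8}$$
Under the hypotheses of Theorem 2 we have, for example,
$$\mathrm{Ex}[K]=\kappa\log\frac v\varepsilon+\lim_{n\to\infty}\bigl(\mathrm{Ex}[\min(K_*,n)]-\kappa\log n\bigr)+O\left(\varepsilon\log\frac1\varepsilon\right),\tag{1.9}$$
$$\mathrm{Ex}[K^2]=\frac{\pi^2\kappa v}{3\varepsilon}+\kappa(1-2s_0)\log\frac1\varepsilon+O(1).\tag{1.10}$$
For $M/M/1$ one may take $\theta=1-\lambda$, $e^{-h}=\lambda$ and $s=1$, and (1.6) reduces to (1.1). (The logarithm in (1.10) then has coefficient $-1$. This agrees with formula (2.6) of [E1], although the second moment displayed there has the opposite sign on this term.)

We treat $K$ in Section 2. In Section 3 we treat $I$, by showing that it is distributed as the maximum in a busy period with a modified first service time.

## 2. Random Interval Graphs

In this section we derive an identity for the distribution of $K$, then the leading terms of its moments, and then their complete expansions. Throughout, $\varepsilon$ is small. The letter $c$ denotes positive constants, which, like implied constants, do not depend on $\varepsilon$.

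Let a busy period begin at time $0$, with interarrival times $a_1,a_2,\ldots$ and successive service times $b_1,b_2,\ldots$. Write $a$ and $b$ for further independent copies, and put
$$X=b-a,\quad \mu=-\mathrm{Ex}[X],\quad A_n=\sum_{i\le n}a_i,\quad B_n=\sum_{i\le n}b_i,\quad S_n=B_n-A_n.$$
The number of customers served is $N=\min\{n\ge1:S_n\le0\}$, and $Y=-S_N$.

Let $J$ start at $1$, rise by one at each time $A_n$, and fall by one at each time $B_n$ ($n\ge1$). Until it reaches $0$, $J$ is the number of customers present, but we let it run on afterward. For $k\ge1$, it reaches $k+1$ if and only if
$$A_{n+k-1}<B_n\tag{2.1}$$
for some $n\ge1$. We have $K>k$ if and only if (2.1) holds for some $n\le N$. We write $\Pr_x$ when $b_1$ is set equal to $x$, and $\Pr_\nu=\int\Pr_x\,\nu(dx)$ for a measure $\nu$ of mass at most $1$.

Let $M$ be distributed as $\sup_{n\ge0}S_n$, independently of everything else, and put $\Psi(z)=\Pr[M>z]$. Let $H$ be the first strict ascending ladder height of the walk. Probabilities and expectations involving a ladder height are taken over the event that it exists.

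We use the following standard facts (see Asmussen [A, Chapters VIII and X]). We have $\mathrm{Ex}[Y]=\mu\,\mathrm{Ex}[N]$, the variables $M$ and $\max(0,M+X)$ have the same distribution, and
$$\mathrm{Ex}\sum_{0\le n<N}f(S_n)=\mathrm{Ex}[N]\,\mathrm{Ex}[f(M)].\tag{2.2}$$
The occupation measure on the left is the renewal measure of $H$. Dually, the occupation measure of the walk before it first becomes positive is the renewal measure of $-Y$. Finally, the Wiener–Hopf identity
$$1-\mathrm{Ex}[e^{tX}]=\bigl(1-\mathrm{Ex}[e^{tH}]\bigr)\bigl(1-\mathrm{Ex}[e^{-tY}]\bigr)\tag{2.3}$$
holds for any random walk when $t$ is imaginary, and also for $t\ge0$ when the steps are bounded above.

Since $v>0$, there is a fixed $\delta>0$ with $\Pr[X>\delta]\ge\delta$ and $\Pr[X<-\delta]\ge\delta$. Both ladder renewal measures therefore give mass $O(1)$ to every unit interval, as does the renewal measure of $a$. Cutting the path at its descending ladder epochs, we see that a walk started at $w\ge0$ visits a given unit interval $O(1+w)$ times on average before it steps into $(-\infty,0]$. Considering the position from which the final step is taken gives
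$$\Pr\nolimits_x[Y>y]\le c(1+x)\sum_{j\ge0}\Pr[a>y+j],\qquad \Pr[H>y]\le c\sum_{j\ge0}\Pr[X>y+j].\tag{2.4}$$
The same arguments apply to the truncated and tilted walks used below, since a single $\delta$ serves for all of them.

In particular, $Y$ is uniformly integrable. As $\lambda$ increases to $1$, each $S_n$ increases to its value at $\lambda=1$. Hence, almost surely, $N$ and $K$ are eventually equal to their values there, and $Y\to Y_*$. Thus $\mathrm{Ex}[Y]\to\kappa>0$ and $\mathrm{Ex}[N]\sim\kappa/\varepsilon$. We shall also use the Chernoff bounds $\Pr[A_l<l/2]\le e^{-cl}$ and $\Pr[B_l<l/2]\le e^{-cl}$.

We now derive the identity that replaces the gambler's ruin formula. Put $u_k(x)=\Pr[A_k<M+x]$. From the definition and the distributional equation for $M$,
$$\mathrm{Ex}[u_k(x-a)]=u_{k+1}(x),\qquad \mathrm{Ex}[u_k(b-y)]=u_{k-1}(-y)\quad(k\ge1,\ y\ge0).\tag{2.5}$$
When $b_1=x$, condition (2.1) reads $A_k-x<\sum_{1\le j<n}(b_{j+1}-a_{k+j})$. So $J$ reaches $k+1$ with probability $u_k(x)$.

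We split this event at the end of the busy period, as Iglehart [I] did for waiting times. If $K\le k$, the conditional probability that $J$ reaches $k+1$ later is $\mathrm{Ex}[u_k(b-Y)\mid Y]=u_{k-1}(-Y)$. Hence $u_k(x)=\Pr_x[K>k]+\mathrm{Ex}_x[u_{k-1}(-Y);K\le k]$, or
$$u_k(x)-\mathrm{Ex}_x[u_{k-1}(-Y)]=\mathrm{Ex}_x[1-u_{k-1}(-Y);\,K>k].\tag{2.6}$$
Define
$$g_l=u_l(0)-\mathrm{Ex}[u_l(-Y)]=\Pr[M-Y\le A_l<M],$$
where the three variables in the last expression are independent. Averaging (2.6) over the service distribution gives
$$g_{k-1}=\mathrm{Ex}[1-u_{k-1}(-Y);\,K>k].\tag{2.7}$$

We next establish the leading terms, beginning with values of $k$ of order at most $1/\varepsilon$. The following lemma allows a general first service time, which will be needed in Section 3. Its proof uses an exponential test function with truncated service times, a device used for stationary queues by Braverman, Dai and Miyazawa [B4].

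*Lemma 1:* Let $\nu=\nu_\varepsilon$ be measures on $(0,\infty)$ of mass at most $1$, whose tails are bounded by a fixed non-increasing integrable function. Suppose that $\mathrm{Ex}_\nu[b_1-1+Y]\to\beta$. Then for fixed $L$, as $\varepsilon\to0$ and $k\to\infty$ with $k\varepsilon\le L$,
$$\Pr\nolimits_\nu[K>k]=\frac{\beta\,\varepsilon/v}{e^{k\varepsilon/v}-1}+o\left(\frac1k\right).\tag{2.8}$$

*Proof:* Stop the system when $J$ first leaves $\{1,\ldots,k\}$, and let $T$ be the number of services begun. If service $n+1$ is begun, then $n<N$ and $S_n\le a_{n+1}+\cdots+a_{n+k}$. This sum is independent of the first $n$ steps, so the bound on visits to unit intervals gives $\mathrm{Ex}_\nu[T]=O(k)$.

Replace each service time, including the first, by its minimum with $k$. The stopped path changes with probability at most
$$\nu((k,\infty))+\mathrm{Ex}_\nu[T]\Pr[b>k]=o(1/k).$$
We may therefore work with the truncated system, in which again $\mathrm{Ex}_\nu[T]=O(k)$.

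The truncated step $\tilde X$ has mean $-\mu-o(1/k)$. By dominated convergence, uniformly for bounded $t>0$,
$$\frac{k^2}{t}\left(\mathrm{Ex}[e^{t\tilde X/k}]-1\right)=-k\varepsilon+tv+o(1).$$
Thus the positive root $\vartheta$ of $\mathrm{Ex}[e^{\vartheta\tilde X}]=1$ satisfies $k\vartheta=k\varepsilon/v+o(1)$. Define $\omega$ by $e^{-\omega}=\mathrm{Ex}[e^{-\vartheta a}]$, so that $\omega\sim\vartheta$.

Reveal each interarrival time and service time when it begins. After $i$ of the former and $j$ of the latter have been revealed, consider
$$\exp\bigl(\omega(i-j)+\vartheta(B_j-A_i)\bigr).$$
Each revelation after that of $b_1$ multiplies this quantity by a factor of conditional mean $1$. It is therefore a martingale, and it is bounded because $i-j\le k-1$ and $B_j-A_i\le k$.

We reveal nothing at the stopping transition. The final value is then $e^{-\vartheta Y}$ if $K\le k$. If $K>k$ it is $e^{\omega(k-1)+\vartheta R}$, where $R\le k$ is the residual service time. Optional stopping yields
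$$\mathrm{Ex}_\nu\left[\frac{e^{\vartheta b_1-\omega}-1}{\vartheta}\right]+\mathrm{Ex}_\nu\left[\frac{1-e^{-\vartheta Y}}{\vartheta};K\le k\right]=\mathrm{Ex}_\nu\left[\frac{e^{\omega(k-1)+\vartheta R}-1}{\vartheta};K>k\right].\tag{2.9}$$

The left side is bounded, so $\Pr_\nu[K>k]=O(1/k)$. By (2.4), $b_1$ and $Y$ are uniformly integrable in both the original and the truncated system, and their values in the two systems agree outside an event of measure $O(1/k)$. Hence the left side is $\beta+o(1)$.

For any fixed $\eta>0$,
$$\mathrm{Ex}_\nu[R;K>k]\le\eta k\Pr\nolimits_\nu[K>k]+\int_{x>\eta k}x\,\nu(dx)+\mathrm{Ex}_\nu[T]\,\mathrm{Ex}[b;b>\eta k]=O(\eta)+o(1).$$
So the right side of (2.9) is $\Pr_\nu[K>k]\,(e^{\omega(k-1)}-1)/\vartheta+o(1)$. Since
$$\frac{e^{\omega(k-1)}-1}{\vartheta}\sim\frac{e^{k\varepsilon/v}-1}{\varepsilon/v}\ge k,$$
we obtain (2.8). ∎

For larger $k$ we shall show that, if $n\ge1$ and $\mathrm{Ex}[V^n]<\infty$, then
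$$\lim_{L\to\infty}\ \limsup_{\varepsilon\to0}\ \sum_{l>L/\varepsilon}(\varepsilon l)^{n-1}g_l=0.\tag{2.10}$$
The case $n=1$ follows from $n=2$, so let $n\ge2$.

The variable $M$ is a sum of a geometric number $G$ of independent ladder heights, each conditioned to exist, with $\mathrm{Ex}[G]=\mathrm{Ex}[N]-1=O(1/\varepsilon)$. By (2.4) these heights are stochastically dominated by a fixed variable $H^*$ with a finite moment of order $n-1$. Split the heights at a level $t$. Those below $t$ contribute at most $t\varepsilon G$ to $\varepsilon M$, and all moments of $\varepsilon G$ are bounded. By Minkowski's inequality, the others contribute a variable whose $(n-1)$-norm is at most $c\|H^*\mathbf 1_{H^*>t}\|_{n-1}$. Thus $(\varepsilon M)^{n-1}$ is uniformly integrable.

Distinguishing whether or not $A_l\ge l/2$, we bound the sum in (2.10) by
$$c\,(1+\mathrm{Ex}[Y])\,\mathrm{Ex}[(2\varepsilon M)^{n-1};2\varepsilon M>L]+\sum_{l>L/\varepsilon}(\varepsilon l)^{n-1}e^{-cl}.$$
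This proves (2.10).

Writing $\Delta_m(k)=(k+1)^m-k^m$, we have
$$\mathrm{Ex}[K^m]=\sum_{k\ge0}\Delta_m(k)\Pr[K>k].\tag{2.11}$$
If $L$ is large and $k>L/\varepsilon$, then $1-u_{k-1}(-Y)\ge\Pr[M\le A_{k-1}]\ge1/2$, so (2.7) gives $\Pr[K>k]\le2g_{k-1}$. By (2.10), these terms contribute an arbitrarily small multiple of $\varepsilon^{1-m}$ to (2.11).

To the other terms we apply Lemma 1, with $\nu$ the service distribution and $\beta=\kappa$. For $m=1$ their sum is $(\kappa+o(1))\log(1/\varepsilon)$. For $m\ge2$ their sum, multiplied by $\varepsilon^{m-1}$, tends to
$$\frac\kappa v\int_0^L\frac{m\,y^{m-1}\,dy}{e^{y/v}-1},$$
which tends to $\kappa\,m!\,\zeta(m)\,v^{m-1}$ as $L\to\infty$.

Finally, for any $\lambda$, Markov's inequality gives $\Pr_x[K>k]\ge\Pr[A_k<x]\ge1/2$ when $k\le\lambda x/2$. Therefore
$$\mathrm{Ex}_x[K^m]\ge\tfrac12(\lambda x/2)^m,\tag{2.12}$$
and $\mathrm{Ex}[K^m]$ is infinite if $\mathrm{Ex}[V^m]$ is. This proves Theorem 1 for $K$.

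We come now to the complete expansions, and assume the hypotheses of Theorem 2. If $U$ is not smooth, we multiply all times by $\lambda$, so that $a=U$ and $b=\lambda V$. In either case only a smooth variable depends on $\lambda$. The change of unit does not affect $K$, $I$, or the products $\theta\,\mathrm{Ex}[Y]$ and $\theta\mu$ that occur in (1.5).

The error in (1.6) contributes to the moments at order $1$, so it too must be expanded. For this we need expansions with some control over parameters. Let $w$ be a list of parameters, with size $|w|$ equal to $1$ plus the sum of their absolute values. Call $F(\varepsilon,w)$, defined for $0<\varepsilon\le\varepsilon_0$, *tame* if there are coefficients $F_j(w)$ and constants $c_r$ such that, for every $r\ge0$,
$$\Bigl|F(\varepsilon,w)-\sum_{0\le j<r}F_j(w)\,\varepsilon^j\Bigr|\le c_r\,|w|^{c_r}\,\varepsilon^r.$$
Without parameters, this says that $F$ has an asymptotic power series.

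Sums and products of tame functions are tame, and so is $F/\varepsilon$ if $F$ is tame and $F_0=0$. By Taylor's theorem, $f(F)$ is tame if $f$ has bounded derivatives of all orders on a closed interval containing the values of $F$.

Call $F(\varepsilon,w,k)$ *rapid in $k$* if, for every $q$, it is bounded in absolute value by $c_q|w|^{c_q}k^{-q}$ for $k\ge1$.

*Lemma 2:* If $F(\varepsilon,w,k)$ is tame and rapid in $k$, then $\sum_kF$ is tame, and its coefficients are obtained by summing term by term. If $F(\varepsilon,w,k)$ is tame and $F(\varepsilon,w,k)-F_\infty(\varepsilon,w)$ is rapid in $k$, then $F_\infty$ is tame.

*Proof:* We suppress polynomial factors in $|w|$. For the first assertion, put $F^\sharp=(F-F_0)/\varepsilon$, which is tame. Choose $p$ so that $F-F_0$ and $F^\sharp-F_1$ are $O(k^p\varepsilon)$. Given $q$, put $\eta=\varepsilon_0k^{-p-q}$.

Evaluating at $\varepsilon=\eta$ gives $F_0=O(k^{-q})$, so $F_0$ is rapid. For $\varepsilon\ge\eta$ we then have $|F^\sharp|\le(|F|+|F_0|)/\eta=O(k^{-q})$. For $\varepsilon<\eta$ we have $F^\sharp(\varepsilon)-F^\sharp(\eta)=O(k^p\eta)=O(k^{-q})$. Thus $F^\sharp$ is rapid.

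By iteration, every coefficient of $F$ is rapid, as is every remainder divided by its power of $\varepsilon$. This permits the summation. The second assertion follows by applying the first to successive differences in $k$. ∎

*Lemma 3:* Let $T=T_w$ be a stopping time for the pairs $(a_n,b_n)$, given by a rule that does not involve $\varepsilon$, with $\Pr[T>n]$ rapid in $n$. Let $F$ be a function of $\varepsilon$, $w$ and the first $T$ pairs that is tame with respect to the size $|w|+T+A_T+B_T$. Then $\mathrm{Ex}[F]$ is tame in $w$.

*Proof:* Let $f$ be the density of the logarithm of the smooth variable. For all $j$ and $q$ we have $\int_y^\infty|f^{(j)}|=O(e^{-qy})$ as $y\to\infty$. For $j=0$ this follows from the moment hypothesis. The inductive step follows by taking $\eta=e^{-qy}$ in the inequality
$$\int_y^\infty|f^{(j+1)}|\le\frac2\eta\int_y^\infty|f^{(j)}|+\eta\int_{-\infty}^\infty|f^{(j+2)}|,$$
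which comes from comparing a derivative with a difference quotient.

A change in $\lambda$ translates $f$. So each $\lambda$-derivative of the law of $(a,b)$ is a signed measure with bounded absolute moments of every order. The $j$-th derivative of the law of $n$ pairs is a sum of $n^j$ product measures, each having at most $j$ factors that are not probability measures. Its total variation, weighted by $(n+A_n+B_n)^q$, is therefore $O(n^{j+q})$.

Expanding both this law and $F$ shows that $\mathrm{Ex}[F;T=n]$ is tame in $(w,n)$. It is rapid in $n$ by the Cauchy–Schwarz inequality, and Lemma 2 applies. ∎

Exit times of the walk from intervals satisfy the hypothesis of Lemma 3. Indeed, the Berry–Esseen theorem, applied to blocks of $O(\ell^2)$ steps, shows that for $\ell\ge1$,
$$\Pr[S_1,\ldots,S_n\text{ lie in a given interval of length }\ell]=O(e^{-cn/\ell^2}).\tag{2.13}$$

We also need a uniform renewal theorem. Results of this kind are due to Siegmund [S] and to Blanchet and Glynn [B2]. We include a proof of the version we use, in which the factor $\theta$ in the error is essential.

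*Lemma 4:* Let $\xi=\xi_\varepsilon$ be positive random variables, with each moment bounded and with mean bounded away from $0$. Suppose that, for each $t_0>0$, $|1-\mathrm{Ex}[e^{it\xi}]|$ is bounded away from $0$ for $|t|\ge t_0$ and small $\varepsilon$. Let $\Omega(z)$ be the overshoot over $z\ge0$ of a renewal process with steps $\xi$. Then for every $q$, uniformly in $0<\theta\le1$ and small $\varepsilon$,
$$\mathrm{Ex}[e^{-\theta\Omega(z)}]=\frac{1-\mathrm{Ex}[e^{-\theta\xi}]}{\theta\,\mathrm{Ex}[\xi]}+O\bigl(\theta(1+z)^{-q}\bigr).$$

*Proof:* Put
$$\psi(y)=\frac{1-e^{-\theta y}}\theta,\qquad \ell=\frac{\mathrm{Ex}\int_0^\xi\psi(y)\,dy}{\mathrm{Ex}[\xi]}=O(1),\qquad E(z)=\mathrm{Ex}[\psi(\Omega(z))]-\ell.$$
The assertion is equivalent to $E(z)=O((1+z)^{-q})$. We have the renewal equation $E(z)=f(z)+\mathrm{Ex}[E(z-\xi);\xi\le z]$, where
$$f(z)=\mathrm{Ex}[\psi(\xi-z)-\ell;\ \xi>z].$$
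The function $f$ is $O((1+z)^{-q})$ for every $q$, and its integral over $[0,\infty)$ vanishes.

For fixed $\varepsilon$ and $\theta$, the function $E$ is bounded. Its Laplace transform is $\hat f(p)/(1-\mathrm{Ex}[e^{-p\xi}])$, where $\hat f$ is that of $f$. This ratio extends continuously to the imaginary axis and is bounded near it, so its values at $p=it$ give the Fourier transform of $E$.

For a small fixed $t_0$ and $|t|\le t_0$, divide numerator and denominator by $t$. Both quotients have uniformly bounded derivatives of every order, and the second has modulus at least $\mathrm{Ex}[\xi]/2$. For $|t|\ge t_0$, the reciprocal of the denominator has uniformly bounded derivatives, while each derivative of the numerator is uniformly bounded in $L^2$. Plancherel's theorem now gives $\int_0^\infty(1+z)^qE(z)^2\,dz=O(1)$ for every $q$.

Since $z+\Omega(z)$ is non-decreasing and $0\le\psi'\le1$, the function $z+E(z)$ is non-decreasing. If $E(z)=\eta>0$, then $E\ge\eta/2$ on $[z,z+\eta/2]$. If $E(z)=-\eta<0$, then $\eta\le\ell$, and for $z\ge\ell$ we have $E\le-\eta/2$ on $[z-\eta/2,z]$. In all cases $\eta^3(1+z)^q=O(1)$. Since $q$ is arbitrary, the lemma follows. ∎

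We can now define the functions in Theorem 2. We write $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^r)$ for every $r$. From here on a tilde refers to the walk with steps $\tilde X=\min(X,1/\varepsilon)$. Put $\varphi(t)=\mathrm{Ex}[e^{t\tilde X}]$, let $\theta$ be the positive root of $\varphi(\theta)=1$, and put $e^{-h}=\mathrm{Ex}[e^{-\theta a}]$.

For $0<t=O(\varepsilon)$ and $r\ge2$,
$$\frac{\varphi(t)-1}{t}=\sum_{1\le j\le r}\frac{\mathrm{Ex}[X^j]\,t^{j-1}}{j!}+O(\varepsilon^r).$$
The sum is a smooth function of $(\varepsilon,t)$ that vanishes at the origin, with linear part $vt-\varepsilon$. By the implicit function theorem, $\theta$ is tame and $\theta\sim\varepsilon/v$. Taylor expansion then shows that $h$ and $\varphi'(\theta)$ are tame, with $h\sim\theta$ and $\varphi'(\theta)\sim\varepsilon$.

The law of $X$ and the tilted law $e^{\theta x}\Pr[\tilde X\in dx]$ have bounded moments. Both converge in total variation to the law of $V-U$, which has a density. For imaginary $t$, each factor on the right of (2.3) has at least half the modulus of the left side. Together with (2.4), this shows that Lemma 4 applies to $Y$ and to the ascending ladder height of the tilted walk.

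Let $Y(w)$ be the distance below $0$ at which the walk started at $w\ge0$ first steps into $(-\infty,0]$. The first application of Lemma 4 gives
$$\Phi(w):=\mathrm{Ex}[e^{-\theta Y(w)}]=D+O\bigl(\varepsilon(1+w)^{-q}\bigr),\qquad D=\frac{1-\Phi(0)}{\theta\,\mathrm{Ex}[Y]}.\tag{2.14}$$
We claim that the second gives
$$\Psi(z)=Ce^{-\theta z}+O\bigl(\varepsilon(1+z)^{-q}\bigr)\quad(z\ge0),\qquad C=\frac{1-\chi(0)}{\theta\chi'(\theta)},\tag{2.15}$$
where $\chi(t)=\mathrm{Ex}[e^{t\tilde H}]$.

By a change of measure, $\Pr[\tilde M>z]$ is $e^{-\theta z}$ times the tilted expectation of $e^{-\theta\Omega(z)}$. This proves (2.15) with $\tilde M$ in place of $M$. The moment inequality for independent sums gives $\Pr[S_j>0]=O((j\varepsilon^2)^{-r})$ for every $r$. So when both maxima are formed from the same steps,
$$\Pr[M\ne\tilde M]\le\varepsilon^{-3}\Pr[X>1/\varepsilon]+\sum_{j>\varepsilon^{-3}}\Pr[S_j>0]=O(\varepsilon^\infty).$$
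This proves (2.15) for $z\le\varepsilon^{-2}$. For larger $z$, both $\Psi(z)$ and $e^{-\theta z}$ are $O((\varepsilon z)^{-r})=O(\varepsilon z^{-(r-1)/2})$ for every $r$, because $\varepsilon M$ has bounded moments. The claim follows.

The formula in Lemma 4 shows that $C$ and $D$ are at most $1$ and are $1-O(\varepsilon)$. Differentiating (2.3) for the truncated walk at $0$ and at $\theta$ gives
$$\tilde\mu=(1-\chi(0))\,\mathrm{Ex}[\tilde Y],\qquad \varphi'(\theta)=\chi'(\theta)\bigl(1-\mathrm{Ex}[e^{-\theta\tilde Y}]\bigr).$$
The variables $Y$ and $\tilde Y$ have bounded second moments, and they differ with probability at most $\mathrm{Ex}[N]\Pr[X>1/\varepsilon]=O(\varepsilon^\infty)$. Hence
$$C=\frac{\mu D}{\varphi'(\theta)}+O(\varepsilon^\infty).\tag{2.16}$$

*Lemma 5:* The functions $C$, $D$, $\mathrm{Ex}[Y]$ and $\Psi(z)$ are tame.

*Proof:* Let $\tau$ be the first $n\ge1$ with $S_n\notin(-k,k]$. The Markov property and (2.14), applied to $\Phi(k)$, give
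$$D\Pr[S_\tau\le-k]=\mathrm{Ex}[e^{\theta(k+S_\tau)};S_\tau\le-k]+O(k^{-q}).$$
The probability and the expectation are tame in $k$ by Lemma 3. We have $\mathrm{Ex}[S_\tau]\le0$, and $\mathrm{Ex}[Y(k)]=O(1)$ because $\Pr[Y(k)>y]\le c\sum_{j\ge0}\Pr[Y>y+j]$. So $\Pr[S_\tau\le-k]\ge1/3$ for all large $k$. Dividing by this probability and applying Lemma 2 shows that $D$ is tame. By (2.16), so is $C$.

Using the interval $(0,k]$ instead, we obtain
$$\Phi(0)=\mathrm{Ex}[e^{\theta S_\tau};S_\tau\le0]+D\Pr[S_\tau>k]+O(k^{-q}).$$
Thus $\Phi(0)$ is tame, and so is $\mathrm{Ex}[Y]=(1-\Phi(0))/(\theta D)$. Using the interval $(-k,z]$ and (2.15), we obtain for $z\ge0$
$$\Psi(z)=\Pr[S_\tau>z]+C\,\mathrm{Ex}[e^{-\theta(z-S_\tau)};S_\tau\le-k]+O(k^{-q}),$$
and Lemmas 2 and 3 apply again. For $z<0$ we have $\Psi(z)=1$. ∎

Define $s$ by $CD=e^{-h(s+1)}$. Then $s$ is tame and $s\ge-1$. To prove (1.6) we evaluate both sides of (2.7). By (2.15), uniformly in $y\ge0$,
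$$u_l(-y)=\mathrm{Ex}[\Psi(A_l+y)]=Ce^{-hl-\theta y}+O(\varepsilon l^{-q}).$$
Consequently
$$g_l=\theta\,\mathrm{Ex}[Y]\,e^{-h(l+1+s)}+O(\varepsilon l^{-q}).\tag{2.17}$$

When $J$ first reaches $k+1$ within the busy period, the eventual idle period is distributed as $Y(w)$, where $w$ is the residual service time plus $k-1$ fresh service times. By (2.14), the conditional mean of $e^{-\theta Y}$ is $D+O(\varepsilon k^{-q})$. So, uniformly in $x$ and $k\ge2$,
$$\mathrm{Ex}_x[1-u_{k-1}(-Y);K>k]=\bigl(1-e^{-h(k+s)}\bigr)\Pr\nolimits_x[K>k]+O(\varepsilon k^{-q}).\tag{2.18}$$
Since $1-e^{-h(k+s)}\ge c\varepsilon$, substituting (2.17) and (2.18) in (2.7) proves (1.6) for $K$.

We show next that $\Pr[K>k]$ is tame in $k\ge1$. Define
$$Z_k=\max\Bigl(0,\ \sup_{j\ge1}\ \min(S_1,\ldots,S_{j-1},\,B_j-A_{j+k-1})\Bigr),$$
so that $0\le Z_k\le b_1$. For $t\ge0$, (2.1) shows that $Z_k>t$ if and only if $b_1>t$ and the event $K>k$ holds after $b_1$ is reduced by $t$.

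Let $T_k$ be the first $n\ge1$ such that either $S_n\le0$, or $n>k$ and $B_{n-k+1}-A_n\ge S_1$. In the first case, the terms of the supremum with $j+k-1\ge n$ are non-positive. In the second case, no later term exceeds the one with $j=n-k+1$. Thus $Z_k$ is determined by the first $T_k$ pairs.

For $1\le n<T_k$ we have $0<S_n\le k\max_{i\le n}b_i$. By (2.13),
$$\Pr[T_k>n]\le n\Pr[b>n^{1/4}]+O(e^{-c\sqrt n/k^2}),$$
which is rapid in $n$. Lemma 3 now shows that $\Pr[K>k]=\Pr[Z_k>0]$ is tame.

The main term of (1.6) is also tame. It is the product of $\alpha_K/h$, $1/(k+s)$ and $y/(e^y-1)$, where $y=h(k+s)$. The error in (1.6) is therefore both tame and rapid. Since $\Delta_m(k)=\sum_{0\le l<m}d_l(k+s)^l$, Lemma 2 and (2.11) give
$$\mathrm{Ex}[K^m]=\alpha_K\sum_{0\le l<m}d_l\,\Lambda_l+\text{a tame function},\qquad \Lambda_l=\sum_{k\ge2}\frac{(k+s)^l}{e^{h(k+s)}-1}.\tag{2.19}$$

The shifted Lambert series $\Lambda_l$ can be expanded by the usual Mellin method (see Flajolet, Gourdon and Dumas [F2]). In terms of the Hurwitz zeta function,
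$$\Lambda_l=\frac1{2\pi i}\int_{\mathrm{Re}\,z=l+2}\Gamma(z)\,\zeta(z)\,\zeta(z-l,s+2)\,h^{-z}\,dz.$$
The integrand decays exponentially in vertical strips, uniformly for bounded $s\ge-1$. Moving the contour to the left gives, for $l\ge1$,
$$\Lambda_l\sim\frac{l!\,\zeta(l+1)}{h^{l+1}}+\frac{\zeta(1-l,s+2)}h+\sum_{j\ge0}\frac{\zeta(-j)\,\zeta(-j-l,s+2)}{j!}(-h)^j.$$
For $l=0$ the first two terms are replaced by
$$\frac1h\left(\log\frac1h-\frac{\Gamma'(s+2)}{\Gamma(s+2)}\right).$$
The Hurwitz values that occur are polynomials in $s$, and $s$ and $\alpha_K/h$ are tame. Substitution in (2.19) proves (1.7) for $K$.

It remains to check (1.8)–(1.10). Expanding (2.14) and the equation $\varphi(\theta)=1$ gives
$$D=1-\frac{\theta\,\mathrm{Ex}[Y^2]}{2\,\mathrm{Ex}[Y]}+O(\varepsilon^2),\qquad \frac{\varphi'(\theta)}\mu=1+\frac{\theta\,\mathrm{Ex}[X^3]}{3\,\mathrm{Ex}[X^2]}+O(\varepsilon^2).$$
With (2.16), these yield (1.8). For $m=1$, the tame function in (2.19) has constant term
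$$1+\Pr[K_*>1]+\sum_{k\ge2}\left(\Pr[K_*>k]-\frac\kappa{k+s_0}\right).$$
Since $\sum_{2\le k<n}1/(k+s_0)=\log n-\Gamma'(s_0+2)/\Gamma(s_0+2)+o(1)$, we obtain (1.9). Formula (1.10) follows from (1.7) with $m=2$.

## 3. Search Algorithms

In this section we prove the assertions about $I$. At first we assume only that $0<v<\infty$, and use the original unit of time. By regeneration, $\mathrm{Ex}[N]\Pr[I>k]$ is the expected number of customers in a busy period who take a station beyond the $k$-th.

An arrival that finds the server busy begins a *sub-period*, which ends when $J$ first returns to its value before that arrival. If the residual service time is $x$, the sub-period evolves as a busy period under $\Pr_x$. Let $\rho$ be the measure for which $\mathrm{Ex}[N]\,\rho(dx)$ is the expected number of arrivals in a busy period that find the server busy with residual service time in $dx$. Its mass is $1-1/\mathrm{Ex}[N]$. We shall prove that
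$$\Pr[I>k]=\Pr\nolimits_\rho[K>k].\tag{3.1}$$
This is clear for $k=0$, so let $k\ge1$.

The first step is the backward tracing of [E1], which does not depend on the distributions. After $t$ transitions of the busy period, let $w_t$ be the number of waiting customers, and let $x_t$ be the number at the first $k$ stations. Then $x_t$ follows the steps of $w_t$, except that it is held within $[0,k]$. If transition $t+1$ is an arrival, that customer passes station $k$ exactly when $x_t=k$.

Put $y_r=w_r-w_t+k$, and look for the last $r<t$ with $y_r\in\{0,k+1\}$.

- If $y_r=0$, then $x_r\ge y_r$. This inequality persists up to $t$, because $y$ does not exceed $k$. So $x_t=k$.
- If $y_r=k+1$, the next step is downward and $x_{r+1}<y_{r+1}$. This inequality persists up to $t$, because $y$ stays positive. So $x_t<k$.
- If there is no such $r$, then $x_0=0<y_0$, and again $x_t<k$.

Call a stretch of the path a *climb* if $w$ rises by $k+1$ over it, staying strictly between its initial and final values in the meantime. We have shown that the arrivals that pass station $k$ are exactly the last steps of climbs.

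We now count climbs by their first steps instead. An arrival is the first step of a climb exactly when its sub-period has $K>k$, and that climb is then unique. Taking expectations proves (3.1).

To describe $\rho$, we group the arrivals by the service during which they occur. Applying (2.2) gives
$$\int f\,d\rho=\mathrm{Ex}\sum_{l\ge1}f(M+b-A_l)\,\mathbf 1\{M\le A_l<M+b\}.\tag{3.2}$$
Hence $\rho((x,\infty))\le c\,\mathrm{Ex}[1+b;b>x]$, which is integrable in $x$. By (2.4), $\mathrm{Ex}_\rho[b_1+Y]$ is bounded.

We need two integrals against $\rho$. Both follow from a rate conservation identity (see Miyazawa [M] for the general principle). As in Lemma 1, follow $B_j-A_i$, the time of the next departure minus the time of the next arrival. Over a busy period it goes from $b_1-a_1$ to $-Y$.

At the start of each sub-period, this quantity equals the residual service time and is reduced by a fresh interarrival time. At the end of each sub-period, it equals minus that sub-period's own value of $Y$ and is increased by a fresh service time. These are its only changes. So, for any $W$ satisfying $|W(x+t)-W(x)|\le c(1+|t|)(1+|t|+|x|)$,
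$$\frac{\mathrm{Ex}[W(-Y)]-\mathrm{Ex}[W(b-a)]}{\mathrm{Ex}[N]}=\mathrm{Ex}_\rho\bigl[W(b_1-a)-W(b_1)+W(b-Y)-W(-Y)\bigr].\tag{3.3}$$
The expected sum of the absolute changes is finite, since $v$ and $\mathrm{Ex}_\rho[b_1+Y]$ are.

Take first $W(x)=x^2$. Since $Y\le a_N$, we have $\mathrm{Ex}[Y^2]\le t^2+\mathrm{Ex}[N]\,\mathrm{Ex}[a^2;a>t]$ for every $t$, so the left side of (3.3) tends to $0$. The right side is $2v+2-2\,\mathrm{Ex}_\rho[b_1+Y]+o(1)$. Therefore
$$\mathrm{Ex}_\rho[b_1-1+Y]\to v.\tag{3.4}$$

Take next $W(x)=\sum_{l\ge k}u_l(x)$, with $k\ge1$. This is the expected number of $l\ge k$ with $A_l<M+x$. It is finite, and its increments over length $|t|$ are $O(1+|t|)$. By (2.5),
$$\mathrm{Ex}[W(x-a)]-W(x)=-u_k(x),\qquad \mathrm{Ex}[W(b-y)]-W(-y)=u_{k-1}(-y)\quad(y\ge0),$$
and $\mathrm{Ex}[W(b-a)]=W(0)$. Combining (3.3) with (2.6), we obtain the counterpart of (2.7):
$$\frac1{\mathrm{Ex}[N]}\sum_{l\ge k}g_l=\mathrm{Ex}_\rho[1-u_{k-1}(-Y);\,K>k].\tag{3.5}$$

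We can now prove Theorem 1 for $I$. By (3.1) and (3.4), Lemma 1 estimates $\Pr[I>k]$ for $k\le L/\varepsilon$, with $\beta=v$. For large $L$ and $k>L/\varepsilon$, (3.5) gives $\Pr[I>k]\le c\varepsilon\sum_{l\ge k}g_l$. Thus
$$\varepsilon^{m-1}\sum_{k>L/\varepsilon}\Delta_m(k)\Pr[I>k]\le c\sum_{l>L/\varepsilon}(\varepsilon l)^mg_l.$$
If $\mathrm{Ex}[V^{m+1}]<\infty$, this is negligible by (2.10). The summation following (2.11) now proves (1.4) and the second part of (1.2).

Conversely, retaining only the event $M=0$ in (3.2) gives
$$\int x^m\rho(dx)\ge\frac1{\mathrm{Ex}[N]}\,\mathrm{Ex}\Bigl[(b/2)^m\,\#\{l\ge1:A_l\le b/2\}\Bigr].$$
By the elementary renewal theorem, this is infinite if $\mathrm{Ex}[V^{m+1}]$ is. Then $\mathrm{Ex}[I^m]=\infty$ by (2.12) and (3.1). This completes the proof of Theorem 1.

We return to the hypotheses and conventions used for Theorem 2. Summing (2.17) and using $\mathrm{Ex}[Y]=\mu\,\mathrm{Ex}[N]$, we find that the left side of (3.5) is
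$$\frac{\theta\mu}{e^h-1}\,e^{-h(k+s)}+O(\varepsilon k^{-q}).$$
The right side is evaluated by (2.18) and (3.1). This proves (1.6) for $I$.

Since $\alpha_I/h$ is tame, the derivation of (1.7) will apply to $I$ once we know that $\Pr[I>k]$ is tame in $k$. The interpretation of $Z_k$ as the amount by which $b_1$ may be reduced, together with (3.1) and (3.2), gives
$$\Pr[I>k]=\mathrm{Ex}[\Theta(Z_k)],\qquad \Theta(z)=\sum_{l\ge1}\mathrm{Ex}[\Psi(A_l-z)-\Psi(A_l)].\tag{3.6}$$
Here $\Theta(z)$ is the expected number of $l\ge1$ with $M\le A_l<M+z$, so $\Theta(z)=O(1+z)$. By Lemma 3, applied with the stopping time $T_k$, it suffices to show that $\Theta(z)$ is tame in $z\ge0$.

Write $\Psi(t)=Ce^{-\theta t}\mathbf 1\{t\ge0\}+\Psi_1(t)$. By Lemma 5 and (2.15), $\Psi_1$ is tame and bounded, and it is $O(t^{-q})$ as $t\to+\infty$. Hence $\mathrm{Ex}[\Psi_1(A_l-z)]$ is tame in $(z,l)$ by Lemma 3. It is also rapid in $l$, because for $l\ge4z$ we have $A_l-z\ge l/4$ except with probability at most $e^{-cl}$. By Lemma 2, its sum over $l$ is tame.

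For the exponential part, let $\tau$ be the first $l\ge1$ with $A_l\ge z$. Then
$$\sum_{l\ge1}\mathrm{Ex}[e^{-\theta(A_l-z)};A_l\ge z]=\frac{\mathrm{Ex}[e^{-\theta(A_\tau-z)}]}{1-e^{-h}},$$
and the numerator is tame by Lemma 3.

Thus $(1-e^{-h})\Theta(z)$ is tame. Its constant coefficient vanishes, because $\Theta(z)=O(1+z)$. We may therefore divide by $1-e^{-h}\sim\varepsilon/v$ and conclude that $\Theta(z)$ is tame. This completes the proof of Theorem 2.

## 4. Conclusion

Moment conditions alone cannot give complete expansions. Let $U=1$, and let $V$ be a bounded positive variable of mean $1$ with an atom of mass at least $c/n^2$ at $1/\lambda_n$ for each $n\ge1$, where $\lambda_n=1-2^{-n}$. By (2.1), $K$ is non-decreasing in $\lambda$ on each sample path. If the first service time is $1/\lambda_n$, then $K=1$ at $\lambda=\lambda_n$, while $K\ge2$ for every larger $\lambda$. So $\mathrm{Ex}[K^m]$ jumps by at least $c/n^2$ at $\lambda_n$. An expansion in powers and logarithms with error $O(\varepsilon)$ would allow only jumps of size $O(2^{-n})$.

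We have left open the case of infinite variance and the case of several servers. The moments of the waiting time under the search discipline were determined for $M/M/1$ in [E3]. It is natural to ask whether the counting of climbs in Section 3 can be refined to give these moments for $GI/GI/1$.
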